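# Selective entrainment of oscillators inside a conductor by amplitude-modulated high-frequency surface currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncoupled limit cycle oscillators that fill a three-dimensional conductor and are driven from its surface by amplitude-modulated high-frequency currents. All results concern the leading order of the phase reduction. For every smooth, possibly anisotropic, conductivity and every measurable field of oscillator axes, we prove that any spatial pattern of envelopes can be delivered, in the mean-square sense and up to a static frequency shift. We then determine the price of selectivity. In a ball of radius $R$ with bounded field amplitude, entrainment can be confined to a small radius $\delta$ about $x_0$, with contrast $C>1$, while keeping a locking interval of at least
$$\exp\left[-\frac{\pi(R^2-|x_0|^2)\operatorname{arccosh}C+o(1)}{4R\,\delta}\right].$$
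This holds for every smooth isotropic conductivity and continuous field of axes. The exponent is optimal when the logarithm of the conductivity is entire and the axes extend holomorphically along a diameter through $x_0$, for example for parallel fibers in a homogeneous ball. In smooth isotropic conductors, two pure tones already give an arbitrarily focal beat.

## I. Introduction

Stimulation therapies try to entrain some neurons and spare others. Coordinated reset, for instance, requires phase-shifted envelopes at separate sites of a population [1], which is normally arranged with implanted contacts. Surface currents appear unable to do this, because in a homogeneous conductor the field strength is greatest at the boundary.

Temporal interference stimulation [2] tries to avoid the obstacle by using high-frequency currents whose modulation, rather than whose strength, peaks at depth. Simulations show that more electrodes sharpen the focus and permit multisite patterns [3]. Other computational studies question the advantage over conventional stimulation, or examine its limits in human head models [4,5]. Recent rigorous work treats the response of a single neuron [6]. To our knowledge, it has not been determined which spatial patterns of entrainment are possible, or what they must cost.

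The temporal side of the problem is better understood. Optimal weak forcing was studied in Ref. [7], and the phase reduction was extended to amplitude-modulated high-frequency (AMHF) forcing in Ref. [8]. Novičenko and Ratas [9] found the envelope that maximizes the locking interval under amplitude and power constraints. They also observed an inversion symmetry: the envelopes $\psi$ and $\sqrt{1-\psi^2}$ produce opposite phase couplings, up to a constant. They used it to discard wasteful waveforms.

Here we use the same symmetry to *subtract* spatial intensity patterns, which removes the obstacle posed by the maximum principle. Within the leading-order phase model we obtain three results.

1. In any smooth conductor, with any measurable field of axes, every pattern of envelopes can be approximated in mean square, up to a static frequency shift (Theorem 1).
2. In a smooth isotropic ball with continuous axes, we construct focal protocols with an explicit exponential cost. Under analyticity assumptions, no protocol has a better exponent (Theorem 2).
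3. In a smooth isotropic conductor, the beat of two pure tones can be confined to any neighborhood of an interior point (Theorem 3).

The methods come from Calderón's inverse problem [10,11]. Theorem 1 combines the recent description of the kernel of the linearized anisotropic problem [12] with a rigidity argument for uniaxial tensors given below. Theorem 2 uses complex geometrical optics solutions with an angular weight, one of the limiting Carleman weights classified in Ref. [13], and the Dolph–Chebyshev window of antenna theory [14]. Related results on the inverse side are exponential instability [15], depth-dependent distinguishability bounds obtained by Kelvin transforms [16], and the hyperbolic diagonalization of the linearized problem in the disk [17].

Section II introduces the model. Section III treats arbitrary patterns, and Sec. IV solves the focusing problem. Section V gives an example, and Sec. VI concludes.

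## II. Phase reduction of oscillators distributed in a conductor

Let $D\subset\mathbb R^3$ be a bounded connected smooth domain. Its conductivity $\sigma$ is a symmetric positive definite matrix, smooth on $\bar D$. It is *isotropic* if it is scalar. A *mode* is a real solution $u\in C^\infty(\bar D)$ of
$$\nabla\cdot(\sigma\nabla u)=0, \tag{1}$$
that is, a potential produced by surface currents. A *protocol* is a finite sum
$$U(x,s)=\sum_j c_j(s)u_j(x)$$
of modes with bounded, measurable, $2\pi$-periodic real coefficients.

The electric field is $K\nabla U(x,\Omega t)\varphi(\omega t)$, where $\varphi$ is a zero-mean carrier and $\omega\gg\Omega$. An oscillator at $x$ responds to the component along its unit axis $n(x)$. It therefore feels the AMHF force of Ref. [9], with envelope $a=n\cdot\nabla U$.

Let $z$ be the effective phase response curve, rescaled to period $2\pi$. We assume that it is continuous, nonconstant and independent of $x$. Write $\langle\cdot\rangle$ for the average over $s$, and $\operatorname{osc}=\max-\min$. Put
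$$H(x,\chi)=\langle z(\chi+s)a^2(x,s)\rangle,\qquad W(x)=\operatorname{osc}_\chi H(x,\chi). \tag{2}$$
By Refs. [8,9], the locking interval at $x$ is, to leading order in $A=K/\omega$,
$$\Delta\Omega(x)=\tfrac12\Omega A^2\langle\Phi^2\rangle W(x),$$
where $\Phi$ is the zero-mean antiderivative of $\varphi$.

Our theorems are statements about Eq. (2). Thus the protocol is fixed before the limits $\omega\to\infty$ and $A\to0$ are taken. A term of $H$ that is independent of $\chi$ shifts the locking interval without changing its length. If natural frequencies are spread uniformly over the relevant range, $W$ is proportional to the density of entrained oscillators.

Amplitudes are measured in $D$ only. Suppose that $\bar D$ lies inside a larger smooth conductor and has connected complement there. By Runge approximation [18], every mode is then a $C^1(\bar D)$ limit of potentials driven through any fixed open patch of the outer surface.

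For an envelope $\psi(s)\in[0,1]$, put $H_\psi(\chi)=\langle z(\chi+s)\psi^2(s)\rangle$. A *signed sum* is a finite expression in modes,
$$T=\sum_j\pm\nabla u_j\otimes\nabla u_j .$$
Its *cost* is $\sum_j\sup_D|\nabla u_j|^2$.

**Lemma 1.** *Let $T_1,\dots,T_M$ be signed sums of total cost $Q>0$, let $\psi_1,\dots,\psi_M$ be envelopes, and let $\eta>0$. There is a protocol with $|\nabla U|^2\le Q$ such that*
$$\operatorname{osc}_\chi\Big[H(x,\chi)-\sum_i (n^{\mathsf T}T_i\,n)\,H_{\psi_i}(\chi)\Big]\le\eta \tag{3}$$
*for all $x\in D$ and all unit axes $n$.*

*Proof.* List the nonconstant modes $u_j$ of all the sums. To a term of $T_i$ assign $e_j=\psi_i^2$ if its sign is positive, and $e_j=1-\psi_i^2$ otherwise. Let $\nu_j=\sup|\nabla u_j|^2/Q$, so that $\sum\nu_j=1$.

Divide the period into $N$ equal slots, and each slot into intervals of relative lengths $\nu_j$. On the union $E_j$ of the $j$th intervals, put $U=\sqrt{e_j/\nu_j}\,u_j$. Then $|\nabla U|^2\le Q$.

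As $N\to\infty$, the functions $1_{E_j}/\nu_j$ tend to $1$ weak-$*$ in $L^\infty$. The functions $z(\chi+\cdot)e_j$ form a compact subset of $L^1$. Hence, uniformly in $x$, $n$ and $\chi$,
$$H\to\sum_j(n\cdot\nabla u_j)^2\langle z(\chi+s)e_j(s)\rangle .$$
The inversion identity $\langle z(\chi+s)(1-\psi^2)\rangle=\langle z\rangle-H_\psi(\chi)$ now gives Eq. (3). ∎

## III. Arbitrary patterns of envelopes

Suppose that we would like the oscillator at $x$ to receive its own envelope $\psi(x,\cdot)$, as if it had a private electrode.

**Theorem 1.** *Let $\sigma$ be smooth, possibly anisotropic, and let $n$ be any measurable unit vector field. For every measurable $\psi(x,s)\in[0,1]$, periodic in $s$, and every $\eta>0$, there is a protocol such that*
$$\int_D\Big(\operatorname{osc}_\chi\big[H(x,\chi)-H_{\psi(x,\cdot)}(\chi)\big]\Big)^2dx<\eta .$$

In particular, one may prescribe phase-shifted copies of the optimal envelope of Ref. [9] on disjoint measurable sets, and zero elsewhere. No amplitude bound is asserted here, but scaling $U$ preserves the shape of the pattern.

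We use the following result of Cârstea, Feizmohammadi, Krupchyk and Uhlmann (Theorem 1.3 of Ref. [12], with data on the whole boundary). Let $g$ be a smooth metric on $\bar D$, and let $k$ be a symmetric tensor in $L^2$. If
$$\int_D\big[\tfrac12(\operatorname{tr}_gk)\,g-k\big](\nabla u,\nabla v)\,dV_g=0 \tag{4}$$
for all $g$-harmonic $u,v\in C^\infty(\bar D)$, then $k=\mathcal L_Xg$ for some vector field $X\in H^1_0(D)$.

This kernel is infinite-dimensional, and each oscillator senses only one component of the field. We must show that the kernel does not obstruct any field of axes.

*Proof of Theorem 1.* We first prove that the functions $(n\cdot\nabla u)^2$, with $u$ a mode, span a dense subspace of $L^2(D)$. Let $f$ be orthogonal to all of them. By polarization, it is orthogonal to all products $(n\cdot\nabla u)(n\cdot\nabla v)$.

Define $g$ by $\sigma=\sqrt{\det g}\,g^{-1}$, so that the modes are the $g$-harmonic functions. In this density argument all geometric operations refer to $g$. Put
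$$N=n/|n|_g,\qquad f_1=f|n|_g^2/\sqrt{\det g},\qquad k=f_1(g-N\otimes N).$$
The bracket in Eq. (4) equals $f_1N\otimes N$, so Eq. (4) holds. Therefore $\mathcal L_Xg=f_1(g-N\otimes N)$ with $X\in H^1_0$. Taking the trace and the norm gives
$$\operatorname{div}X=f_1,\qquad \tfrac12|\mathcal L_Xg|^2-(\operatorname{div}X)^2=0 . \tag{5}$$
The axes have disappeared from these equations.

For smooth $X$ one has the standard identities (the second is Yano's [19])
$$\tfrac12|\mathcal L_Xg|^2=|\operatorname{curl}X|^2+2\nabla_iX^j\nabla_jX^i,$$
$$\operatorname{div}(\nabla_XX-X\operatorname{div}X)=\nabla_iX^j\nabla_jX^i-(\operatorname{div}X)^2+\operatorname{Ric}(X,X),$$
$$\nabla_XX=\tfrac12\nabla|X|^2-X\times\operatorname{curl}X .$$
Let $X$ be compactly supported, let $\lambda$ be smooth, and put $P=\nabla\lambda$. Integration by parts gives
$$2\int e^\lambda\operatorname{div}(\nabla_XX-X\operatorname{div}X)=\int e^\lambda\big[(\Delta\lambda+|P|^2)|X|^2+2\operatorname{curl}X\cdot(P\times X)+2(P\cdot X)\operatorname{div}X\big].$$
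Since $|P|^2|X|^2=(P\cdot X)^2+|P\times X|^2$, we can complete two squares:
$$\begin{aligned}\int e^\lambda\big[\tfrac12|\mathcal L_Xg|^2-(\operatorname{div}X)^2\big]=\int e^\lambda\big[&(\operatorname{div}X+P\cdot X)^2+|\operatorname{curl}X+P\times X|^2\\&+(\Delta\lambda)|X|^2-2\operatorname{Ric}(X,X)\big].\end{aligned} \tag{6}$$
By density, Eq. (6) holds on $H^1_0$. Solve a Dirichlet problem to obtain $\lambda$ with $\Delta\lambda$ a constant larger than $2\max|\operatorname{Ric}|$. Equations (5) and (6) force $X=0$. Hence $f=0$, which proves density.

Now replace $\psi^2(x,\cdot)$ by a Fejér mean in $s$. This amounts to replacing $z$ by its Fejér mean, so it changes $H_{\psi(x,\cdot)}$ by a uniformly small amount. The mean has the form
$$m_0(x)+\sum_{i=1}^M m_i(x)\psi_i^2(s),$$
where the $m_i$ are bounded and each $\psi_i^2$ is $(1+\cos ls)/2$ or $(1+\sin ls)/2$. The term $m_0$ contributes nothing to the oscillation in $\chi$. Approximate each other $m_i$ in $L^2$ by $n^{\mathsf T}T_in$, with $T_i$ a signed sum, and apply Lemma 1. ∎

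## IV. Optimal focusing

We now add a selectivity requirement to the problem of maximizing the locking interval. Fix $x_0\in D$ and a contrast $C>1$. Let $W_*(\delta)$ be the supremum of $W(x_0)$ over protocols satisfying
$$|\nabla U|\le1,\qquad W(x)\le W(x_0)/C\quad\text{for all }x\in D\text{ with }|x-x_0|\ge\delta . \tag{7}$$
For the ball $|x|<R$, define
$$\kappa=\frac{\pi(R^2-|x_0|^2)}{4R}.$$

**Theorem 2.** *Let $D$ be the ball $|x|<R$, let $\sigma$ be smooth and isotropic, and let $n$ be continuous at $x_0$.*

*(a) One has*
$$\limsup_{\delta\to0}\ \delta\ln\frac1{W_*(\delta)}\le\kappa\operatorname{arccosh}C .$$

*(b) Suppose also that $\ln\sigma$ extends to an entire function on $\mathbb C^3$. Suppose that, for some diameter $\{te:|t|<R\}$ through $x_0$, the matrix $n(te)\otimes n(te)$ extends holomorphically to the complex disk $|t|<R$. Then*
$$\lim_{\delta\to0}\ \delta\ln\frac1{W_*(\delta)}=\kappa\operatorname{arccosh}C . \tag{8}$$

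*Both statements remain true if $|\nabla U|\le1$ is replaced by the power bound $\langle\int_D|\nabla U|^2dx\rangle\le1$.*

The conductivities in (b) include all exponentials of polynomials, so they are dense among smooth isotropic ones. The exponent depends on neither $\sigma$, $n$ nor $z$.

By scaling, it suffices to prove (a) under the amplitude bound and the reverse inequality under the power bound. Below, $c$ denotes constants independent of $\delta$, and $\odot$ is the symmetrized tensor product.

### A. Synthesis of band-limited patterns

In this subsection $D$ need not be a ball. We assume that $\bar D$ lies in the open ball $|x|<R$, and that $\sigma$ is smooth and isotropic.

**Proposition 1.** *Let $\mu$ be real, even, smooth and compactly supported in $\{0<|k|<\Lambda\}$. With $\hat k=k/|k|$, put*
$$F(y)=\int\mu(k)\,(I+\hat k\otimes\hat k)\,e^{ik\cdot y}\,dk .$$
*For small $\delta$ there are signed sums $T_\delta$, of cost at most $e^{\kappa\Lambda/\delta}$, such that*
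$$\sup_{x\in\bar D}\Big|T_\delta(x)-F\Big(\frac{x-x_0}\delta\Big)\Big|\to0,\qquad |T_\delta(x)|\le c\Big(1+\frac{|x-x_0|}\delta\Big)^{-4}. \tag{9}$$

*Proof.* Scale to $R=1$, and extend $\sigma$ smoothly and positively to the ball. Put $b=(1-|x_0|^2)/2$, so that $\kappa=\pi b/2$.

*Step 1: coordinates.* Let $\xi(x)$ be the Möbius automorphism of the ball with $\xi(x_0)=0$ and $\xi'(x_0)=I/(2b)$. On $\bar D$, the quantity $|\xi|$ is bounded away from $1$ and comparable to $|x-x_0|$.

For a frame $O=(\theta,e,\theta\times e)\in SO(3)$, let $\xi_1,\xi_2,\xi_3$ be the components of $\xi$. Define
$$Y=\frac{(1-|\xi|^2,\ 2\xi_2,\ 2\xi_3)}{|\xi-\theta|^2},\qquad w=Y_1+iY_2 .$$
This Möbius map takes the ball onto the half-space $Y_1>0$. Thus $|\arg w|<\pi/2$. Near $x_0$,
$$b\ln w=(\theta+ie)\cdot(x-x_0)+O(|x-x_0|^2). \tag{10}$$
The images of $\bar D$ under all frames lie in one compact subset of the half-space. Choose a bounded open neighborhood $V$ of that set whose closure is still in the half-space.

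*Step 2: solutions.* In the coordinates $Y$, Eq. (1) has the isotropic conductivity $\tilde\sigma=\sigma/|Y'|$, where $|Y'|$ is the conformal factor. The substitution $u=\tilde\sigma^{-1/2}v$ turns it into $(\Delta-q)v=0$. Here $q$ is smooth in $(Y,O)$. For real $\tau$,
$$(\Delta-q)(w^{i\tau}d)=w^{i\tau}\Big[\frac{4i\tau}{w}\partial_{\bar w}d+(\Delta-q)d\Big].$$
Take $d_0=1$ and solve $(4i/w)\partial_{\bar w}d_{j+1}=-(\Delta-q)d_j$ on $V$, for $0\le j\le4$. The Cauchy transform in $w$, applied after a fixed cutoff, gives solutions smooth in $(Y,O)$. The function $w^{i\tau}\sum_{j=0}^5\tau^{-j}d_j$ solves the equation up to an error $w^{i\tau}O(|\tau|^{-5})$.

To remove the error, write $w=re^{i\beta}$, so that $|w^{i\tau}|=e^{-\tau\beta}$. Then
$$e^{-\tau\beta}r^2\Delta\,e^{\tau\beta}=\big[(r\partial_r)^2+r^2\partial_{Y_3}^2+\partial_\beta^2+\tau^2\big]+2\tau\partial_\beta .$$
For the measure $r^{-1}dr\,d\beta\,dY_3$, the bracket is symmetric and the last term is antisymmetric. The two commute. For $h\in C_c^\infty(V)$, the norm of this operator applied to $h$ is therefore at least $2|\tau|\|\partial_\beta h\|$. This is at least $2|\tau|\|h\|$, because $|\beta|<\pi/2$.

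On $V$ the factors of $r$ are bounded above and below, and $q$ is absorbed for large $|\tau|$. Thus
$$|\tau|\,\|h\|\le c\,\|e^{-\tau\beta}(\Delta-q)e^{\tau\beta}h\| .$$
By duality, the error is removed by a correction $v_1$ with $\|e^{\tau\beta}v_1\|_{L^2(V)}=O(|\tau|^{-6})$. Apply interior estimates on balls of radius $1/|\tau|$, on which the weight varies by a bounded factor. They give
$$|v_1|+|\nabla v_1|\le c|\tau|^{-7/2}e^{-\tau\beta}$$
on the image of $\bar D$.

Returning to $x$, we have smooth complex solutions $u_\tau$ of Eq. (1), for large $|\tau|$, with
$$\nabla u_\tau=i\tau w^{i\tau}\big[\alpha\nabla\ln w+\tau^{-1}G+O(|\tau|^{-4})\big] \tag{11}$$
uniformly in $(x,O)$. Here $\alpha>0$ is smooth, and $G$ is a polynomial in $1/\tau$ with coefficients smooth in $(x,O)$. Since $|Y'(x_0)|=1/b$ for every frame, we may normalize $\alpha(x_0)=1$.

*Step 3: products.* Write $k=t\theta$ and take $\tau=bt/(2\delta)$. For $k\in\operatorname{supp}\mu$, Eq. (11) gives
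$$-2b^2\tau^{-2}\,\nabla u_\tau\odot\nabla\overline{u_{-\tau}}=e^{itS/\delta}M(x,O,1/\tau)+O(\delta^4),\qquad S=b\ln|w| . \tag{12}$$
The matrix $M$ is smooth. By Eq. (10),
$$S=\theta\cdot(x-x_0)+O(|x-x_0|^2),\qquad M(x_0,O,0)=2(\theta\otimes\theta+e\otimes e).$$
The average of the last matrix over unit vectors $e\perp\theta$ is $I+\theta\otimes\theta$.

The two gradients in Eq. (12) are bounded by $c\tau e^{\pi\tau/2}$. By polarization, the real part of the left side is a signed sum of cost at most
$$ce^{\pi\tau}=ce^{\kappa t/\delta}. \tag{13}$$

Let $dO$ be normalized Haar measure, and put
$$J_\delta(x)=4\pi\operatorname{Re}\iint\mu(t\theta)\,e^{itS/\delta}M\;t^2dt\,dO .$$
Then $J_\delta(x_0+\delta y)\to F(y)$ locally uniformly in $y$.

*Step 4: decay.* Write $\rho=|\xi|$ and $L=\ln|w|/\rho$. The phase is $(b\rho/\delta)\,tL$. In polar coordinates for $\xi$, the function $L$ extends smoothly to $\rho=0$, where it equals $2\theta\cdot\xi/|\xi|$.

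We claim that $tL$ has no critical point in $(t,O)$. Equivalently, zero is a regular value of $O\mapsto L$. This is clear for $\rho=0$. For $\rho>0$, the map $O\mapsto(\xi_1,\xi_2,\xi_3)$ is a submersion onto the sphere of radius $\rho$, and
$$1-|w|^2=\frac{4Z}{|\xi-\theta|^4},\qquad Z=\xi_1^2-\xi_2^2-(1+\rho^2)\xi_1+\rho^2 .$$
At a critical point of $Z$ on that sphere,
$$(2\xi_1-1-\rho^2,\,-2\xi_2,\,0)=\lambda(\xi_1,\xi_2,\xi_3).$$
The first entry on the left is negative, so $\lambda\ne0$ and $\xi_3=0$. If $\xi_2=0$, then $\xi_1=\pm\rho$ and $Z=\mp\rho(1\mp\rho)^2\neq0$. Otherwise $\lambda=-2$, so $4\xi_1=1+\rho^2$ and $Z=-2\xi_1^2\neq0$. This proves the claim.

By compactness, the gradient of $tL$ is bounded below uniformly for $x\in\bar D$. Four integrations by parts give
$$|J_\delta(x)|\le c(1+|x-x_0|/\delta)^{-4}.$$
Since $F$ also decays, the convergence in Step 3 is uniform on $\bar D$.

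Finally, approximate $J_\delta$ uniformly within $\delta^4$ by a Riemann sum. Replace each term by the real part of the left side of Eq. (12). The resulting signed sum is $T_\delta=J_\delta+O(\delta^4)$, which proves Eq. (9). The absolute Riemann weights have bounded sum, and $t$ stays a fixed distance below $\Lambda$. Equation (13) therefore gives the stated cost. ∎

### B. Protocols that attain the exponent

Fix $\operatorname{arccosh}C<\Lambda_0<\Lambda$, and consider the window
$$f_0(y)=\cos\big(\Lambda_0\sqrt{|y|^2-1}\big).$$
It is bounded on $\mathbb R^3$, with $f_0(0)=\cosh\Lambda_0>C$ and $|f_0|\le1$ for $|y|\ge1$.

The inequality $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ for $\zeta\in\mathbb C^4$ shows that its entire extension is bounded by $e^{\Lambda_0(|\operatorname{Im}y|+1)}$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in $|k|\le\Lambda_0$.

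Convolve the spectrum with a smooth radial probability density of small support. This preserves $f_0(0)$ and does not increase $|f_0|$. Then smoothly cut out a small neighborhood of $k=0$, which changes the function by a uniformly small amount. We obtain a real even function $f=\int\hat f(k)e^{ik\cdot y}dk$ with
$$\hat f\in C_c^\infty(\{0<|k|<\Lambda\}),\qquad f(0)>C\sup_{|y|\ge1}|f(y)| . \tag{14}$$

Apply Proposition 1 with
$$\mu(k)=\frac{\hat f(k)}{1+(n(x_0)\cdot\hat k)^2}.$$
Then $n(x_0)^{\mathsf T}Fn(x_0)=f$. Continuity of $n$ at $x_0$ and decay of $F$ imply that $n^{\mathsf T}T_\delta n-f((x-x_0)/\delta)\to0$ uniformly.

Choose any envelope with $\operatorname{osc}H_\psi>0$. Such envelopes exist because $z$ is nonconstant. Apply Lemma 1 with $\eta=\delta^4$, and multiply $U$ by $e^{-\kappa\Lambda/(2\delta)}$. Then $|\nabla U|\le1$ and, uniformly in $x$,
$$W(x)=e^{-\kappa\Lambda/\delta}\Big[\Big|f\Big(\frac{x-x_0}{\delta}\Big)\Big|\operatorname{osc}H_\psi+o(1)\Big]. \tag{15}$$
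By Eq. (14), this protocol satisfies Eq. (7) for small $\delta$. When $D$ is itself a ball, use a slightly larger enclosing ball. Letting its radius decrease to $R$, and $\Lambda$ decrease to $\operatorname{arccosh}C$, proves Theorem 2(a). ∎

These protocols also localize the entrained population. By Eq. (9),
$$W(x)\le cW(x_0)(1+|x-x_0|/\delta)^{-4}.$$
Together with Eq. (15), this shows that the fraction of $\int_DW\,dx$ lying outside $|x-x_0|\le\ell\delta$ is at most $c/\ell$.

The construction also gives coordinated reset. Take finitely many distinct sites at which $n$ is continuous, each with its own envelope, and insert their signed sums together in Lemma 1. Costs add, so the exponent is that of the deepest site. The relative cross-talk between sites tends to zero with $\delta$.

### C. Upper bound for all protocols

Take $R=1$ and assume the hypotheses of Theorem 2(b). We need a quantitative continuation statement. Results of this kind are classical [20], and we include a proof.

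**Lemma 2.** *For every mode $u$ and unit vector $e$, the function $t\mapsto\nabla u(te)$ extends holomorphically to $|t|<1$. For $\rho<1$, it is bounded on $|t|\le\rho$ by $c_\rho\|\nabla u\|_{L^2(D)}$.*

*Proof.* Subtract the mean of $u$ and put $v=\sqrt\sigma\,u$. Then $\Delta v=qv$ with $q$ entire.

Fix $\rho<r<1$. Let $\mathcal A$ be the Banach space of series $f=\sum f_m$ of homogeneous polynomials of degree $m$, with norm $\sum\|f_m\|_{L^2(|x|=r)}$. The standard bounds for spherical polynomials give
$$\sup_{|x|=r}\big(|f_m|+|\nabla f_m|\big)\le c(m+1)^2\|f_m\|_{L^2(|x|=r)} . \tag{16}$$
Thus $\mathcal A$ is a space of analytic functions on $|x|<r$. It embeds in $L^2$ of that ball. Multiplication by an entire function is bounded on $\mathcal A$.

Let $\mathcal G$ be the inverse of $\Delta$ on this ball with zero boundary values. For a homogeneous harmonic polynomial $h$ of degree $l$,
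$$\mathcal G(|x|^{2j}h)=\frac{(|x|^{2j+2}-r^{2j+2})\,h}{(2j+2)(2j+2l+3)} .$$
The terms of the decomposition $f_m=\sum_j|x|^{2j}h_{m-2j}$ are orthogonal on the sphere. The Cauchy–Schwarz inequality therefore gives
$$\|\mathcal Gf_m\|_{\mathcal A}\le\frac{c}{m+3}\|f_m\|_{\mathcal A}.$$
Hence $\mathcal G$ is compact on $\mathcal A$. The operator $I-\mathcal Gq$ is injective, by uniqueness in the Dirichlet problem for Eq. (1). It is therefore invertible.

Let $h$ now be the harmonic extension of $v|_{|x|=r}$. The Cauchy–Schwarz inequality, interior estimates and the Poincaré inequality give
$$\|h\|_{\mathcal A}\le c\|v\|_{H^1(|x|=r)}\le c\|\nabla u\|_{L^2(D)} .$$
The function $(I-\mathcal Gq)^{-1}h$ solves the same Dirichlet problem as $v$, so it equals $v$. Consequently $\|u\|_{\mathcal A}\le c\|\nabla u\|_{L^2(D)}$. Apply Eq. (16) to the series
$$\nabla u(te)=\sum_{m\ge1}(t/r)^{m-1}\nabla u_m(re).$$
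This proves the lemma. ∎

Consider any protocol satisfying the power bound and the contrast condition, with $W_0=W(x_0)>0$. Write $x_0=t_0e$ with $t_0\ge0$. Let $\chi^\pm$ be points where $H(x_0,\cdot)$ is largest and smallest, and put
$$m(t)=H(te,\chi^+)-H(te,\chi^-).$$
By Lemma 2, $m$ extends holomorphically to the unit disk. On $|t|\le\rho$ it is bounded by a constant $M_\rho$ independent of the protocol. It is real on the real axis, with
$$m(t_0)=W_0,\qquad |m(t)|\le W_0/C\quad\text{for real }t\text{ with }|t-t_0|\ge\delta .$$

Let $t_0+\delta<\rho<1$. The map $t\mapsto\rho(t-t_0)/(\rho^2-t_0t)$ takes $|t|<\rho$ onto the unit disk and $t_0$ to $0$. It takes $[t_0-\delta,t_0+\delta]$ into $[-r_\delta,r_\delta]$, where
$$r_\delta=\frac{\rho\delta}{\rho^2-t_0^2-t_0\delta}.$$

Remove the slits $(-1,-r_\delta]$ and $[r_\delta,1)$ from the unit disk. The harmonic measure of the circle at $0$ is then $(4/\pi)\arctan r_\delta$. Indeed, squaring reduces this to the disk with the single slit $[r_\delta^2,1)$, for which the formula is classical [21].

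Let $\mathfrak g(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and is at most $\operatorname{arcsinh}|\zeta|$. Hence $\mathfrak g(Cm/W_0)$ is subharmonic and vanishes on the slits. At $t_0$ it equals $\operatorname{arccosh}C$. The maximum principle gives
$$\operatorname{arccosh}C\le\frac4\pi\arctan r_\delta\cdot\operatorname{arcsinh}\frac{CM_\rho}{W_0},$$
that is,
$$W_0\le\frac{CM_\rho}{\sinh\big(\pi\operatorname{arccosh}C\,/\,(4\arctan r_\delta)\big)} . \tag{17}$$
It follows that
$$\liminf_{\delta\to0}\ \delta\ln\frac1{W_*(\delta)}\ge\frac{\pi(\rho^2-t_0^2)}{4\rho}\operatorname{arccosh}C .$$
Letting $\rho\to1$ completes the proof of Theorem 2. ∎

The two arguments also apply to any smooth convex homogeneous isotropic body with parallel axes. If $x_0$ has depth $d$, the lower and upper limits of $\delta\ln(1/W_*)$ lie between
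$$\frac{\pi d}{4}\operatorname{arccosh}C\qquad\text{and}\qquad\frac{\pi d}{2}\operatorname{arccosh}C .$$
For the first bound, use the inscribed ball centered at $x_0$. For the second, use enclosing balls that approach the supporting half-space at the nearest boundary point.

### D. The case of two pure tones

The method of Ref. [2] uses the field $\nabla u\cos\omega t+\nabla v\cos(\omega+\Omega)t$. The time-dependent part of its squared envelope along $n$ is $2(n\cdot\nabla u)(n\cdot\nabla v)\cos\Omega t$.

In a homogeneous planar conductor, $|\nabla u||\nabla v|$ obeys the maximum principle, because its logarithm is subharmonic. In three dimensions it does not.

**Theorem 3.** *Let $\sigma$ be smooth and isotropic. For every $x_0\in D$, unit vector $n_0$ and $\delta,\eta>0$, there are modes $u,v$ with*
$$(n_0\cdot\nabla u)(n_0\cdot\nabla v)=1\ \text{ at }x_0,\qquad |\nabla u||\nabla v|\le\eta\ \text{ for }|x-x_0|\ge\delta .$$

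*Proof.* We cross two solutions concentrated near planes, an idea related to Ref. [22]. Take $x_0=0$ and $n_0=e_3$, and put
$$\zeta_1=e_3+ie_1,\qquad d_1=e^{-N[(x_3+ix_1)^2+3x_2^2]},$$
$$\zeta_2=-e_3-ie_2,\qquad d_2=e^{-N[(x_3+ix_2)^2+3x_1^2]} .$$
Then $\zeta_j\cdot\zeta_j=0$, $\zeta_j\cdot\nabla d_j=0$ and $|d_1d_2|=e^{-2N|x|^2}$.

Let $q=\Delta\sqrt\sigma/\sqrt\sigma$. For large $\tau$, the Sylvester–Uhlmann estimate [11], applied on a larger domain, gives smooth solutions of
$$(\Delta+2\tau\zeta_j\cdot\nabla-q)r_j=-(\Delta-q)d_j$$
with $\|r_j\|_{H^3}=O(1/\tau)$. In particular, $\|r_j\|_{C^1}=O(1/\tau)$. The functions
$$u_j=\operatorname{Re}\big[\sigma^{-1/2}e^{\tau\zeta_j\cdot x}(d_j+r_j)\big]$$
are modes. In products of their gradients the factors $e^{\pm\tau x_3}$ cancel, so
$$|\nabla u_1||\nabla u_2|\le2\tau^2\sigma^{-1}e^{-2N|x|^2}+O(\tau),\qquad \partial_3u_1(0)\,\partial_3u_2(0)=-\tau^2\sigma(0)^{-1}+O(\tau).$$
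Choose $N$ large, then $\tau$ large, and normalize. ∎

## V. Demonstration on Stuart–Landau oscillators

For the Stuart–Landau oscillator of Ref. [9], $z(s)=2\sin2s$. Since $\langle z\rangle=0$, the inverted envelopes in Lemma 1 cause no static frequency shift. Without a selectivity requirement, the largest value of $W$ under $|\nabla U|\le1$ is $4/\pi$.

Place these oscillators, with parallel axes, in a homogeneous ball scaled to $R=1$, and let $x_0=0$. Then $a(\cdot,s)$ is harmonic and bounded by $1$. Expanding it in spherical harmonics gives, for complex $|t|\le\rho$,
$$|a(te,s)|^2\le\sum_{l\ge0}(2l+1)\rho^{2l}=\frac{1+\rho^2}{(1-\rho^2)^2}.$$
Since $\operatorname{osc}z=4$, Eq. (17) holds with $M_\rho=4(1+\rho^2)/(1-\rho^2)^2$.

Take $C=2$ and $\delta=R/16$, which is a focal radius of 5 mm in a ball of radius 8 cm. With $\rho=0.9$, Eq. (17) gives
$$W_*\le2.7\times10^{-4}.$$
Thus every protocol with this selectivity has a locking interval more than 4000 times shorter than the unfocused optimum, however many electrodes it uses. By Eq. (8), the true decay as $\delta\to0$ is
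$$W_*=\exp\big[-(\tfrac\pi4\operatorname{arccosh}2+o(1))R/\delta\big],\qquad \tfrac\pi4\operatorname{arccosh}2\approx1.034 .$$

## VI. Conclusions

At the leading order of the phase reduction, the inversion symmetry allows surface currents to deliver any pattern of envelopes in a smooth conductor, in mean square and up to a static frequency shift. In a smooth isotropic ball with continuous axes, a focus of radius $\delta$ and contrast $C$ can be produced with exponent $\kappa\operatorname{arccosh}C/\delta$. Under the analyticity assumptions of Theorem 2(b), no protocol does better. In that setting, the attainable focal radius decreases only as the inverse logarithm of the available power.

These results concern uncoupled oscillators and the quadratic response in Eq. (2). The protocols leave an unmodulated background field, which can shift natural frequencies when $\langle z\rangle\ne0$. Effects of higher order in the amplitude are outside the model. We have not determined the optimal exponent for anisotropic or general nonanalytic conductivities, or for two pure tones.

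## References

1. P. A. Tass, Biol. Cybern. **89**, 81 (2003).
2. N. Grossman *et al.*, Cell **169**, 1029 (2017).
3. J. Cao and P. Grover, *STIMULUS: Noninvasive dynamic patterns of neurostimulation using spatio-temporal interference*, bioRxiv 216622.
4. Y. Huang and L. C. Parra, *Can transcranial electric stimulation with multiple electrodes reach deep targets?*, bioRxiv 382598.
5. S. Rampersad *et al.*, *Prospects for transcranial temporal interference stimulation in humans: a computational study*, bioRxiv 602102.
6. E. Paduro, A. Chaillet, and M. Sigalotti, arXiv:2605.16761.
7. T. Harada, H.-A. Tanaka, M. J. Hankins, and I. Z. Kiss, Phys. Rev. Lett. **105**, 088301 (2010).
8. K. Pyragas and V. Novičenko, Phys. Rev. E **92**, 012910 (2015).
9. V. Novičenko and I. Ratas, *Optimal waveform for the entrainment of oscillators perturbed by an amplitude-modulated high-frequency force*, arXiv:1609.05762.
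10. A. P. Calderón, in *Seminar on Numerical Analysis and its Applications to Continuum Physics* (Rio de Janeiro, 1980), p. 65.
11. J. Sylvester and G. Uhlmann, Ann. Math. **125**, 153 (1987).
12. C. I. Cârstea, A. Feizmohammadi, K. Krupchyk, and G. Uhlmann, *The anisotropic Calderón problem and its linearizations from local boundary measurements*, arXiv:2612.32591. For isotropic backgrounds, see also S. Muñoz-Thon and P. Stefanov, arXiv:2609.13400, Proposition 3.16.
13. D. Dos Santos Ferreira, C. E. Kenig, M. Salo, and G. Uhlmann, Invent. Math. **178**, 119 (2009).
14. C. L. Dolph, Proc. IRE **34**, 335 (1946); G. J. van der Maas, J. Appl. Phys. **25**, 121 (1954).
15. N. Mandache, Inverse Probl. **17**, 1435 (2001).
16. H. Garde and N. Hyvönen, arXiv:1904.12510.
17. W. R. B. Lionheart, arXiv:2609.23740.
18. P. D. Lax, Commun. Pure Appl. Math. **9**, 747 (1956); B. Malgrange, Ann. Inst. Fourier **6**, 271 (1956).
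19. K. Yano, *Integral Formulas in Riemannian Geometry* (Dekker, New York, 1970).
20. P. Ebenfelt, J. London Math. Soc. **55**, 87 (1997).
21. L. V. Ahlfors, *Conformal Invariants* (McGraw-Hill, New York, 1973), Chap. 3.
22. A. Greenleaf and G. Uhlmann, Duke Math. J. **108**, 599 (2001).
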